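# The Approximation Threshold of the Swapping Problem with Lists

Claude

*Autonomous unpublished manuscript*

A vehicle of capacity $k$ must rearrange objects of several types among the points of a metric space. In the swapping problem of Anily and Hassin, each point prescribes the type it must receive. In the list version, each point names the types it accepts. Their patching algorithm extends to lists, and turns an $\alpha$-approximation for the metric traveling salesman problem (TSP) into a $(k+\alpha)$-approximation. We prove that this is best possible. If $P\ne NP$, then for every fixed $k\ge1$ the approximation threshold of the list version is exactly $k+\tau$, where $\tau$ is the threshold of the metric TSP. This holds with lists of size at most two, with or without temporary drops. For prescribed final states and every fixed $k\ge 2$, we show that the ratio $k-\varepsilon$ is NP-hard to achieve, so patching is optimal up to an additive $3/2$. For prescribed final states without drops, with a large fixed number $m$ of types and capacity at most $m$, we show that a ratio of $m^{\Omega(1)}$ is NP-hard to achieve.

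## 1. INTRODUCTION

Let $G=(V,E)$ be a complete undirected graph whose nonnegative lengths $c$ obey the triangle inequality. Distinct vertices may be at distance zero. Vertex $v$ starts with an object of type $a_v\in\{0,1,\dots,m\}$, where type $0$ means that $v$ is empty. It also has a *list* $B_v\subseteq\{0,1,\dots,m\}$ of acceptable final types.

A vehicle that holds at most $k$ objects leaves a depot empty, moves objects, and returns empty. Its *route* must leave each vertex $v$ with at most one object, and the final type at $v$ must belong to $B_v$. A vertex may hold several objects while the route is under way. The *list swapping problem* asks for a shortest route. We consider only instances that have a route, and write $OPT$ for the minimum length.

Unloading an object that is later reloaded is a *drop*. Drops may be permitted for all types, for some, or for none. The vehicle may remove an acceptable object from a vertex and put another acceptable object there. This is not a drop.

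The final state is *prescribed* if every list is a singleton $\{b_v\}$. With $k=1$, this is the swapping problem of Anily and Hassin [3], whose patching algorithm has ratio $2.5$. They also considered surplus supply, where some vertices accept anything, and obtained the ratio $3.5$. We call $v$ *optional* if $B_v=\{a_v,b_v\}$ with $b_v\neq a_v$. Such a vertex offers one exchange but does not insist on it.

**Example 1.1.** *Let $1,2,3,4$ be the corners of a unit square in cyclic order, with the depot at $1$. Let $a_v=v$ for all $v$, let $B_1=\{4\}$, and let $B_v=\{v,v-1\}$ for $v=2,3,4$. Only vertex $1$ is dissatisfied. However, vertex $4$ releases its object only in return for a $3$-object, and so on around the square. All three optional exchanges must be made, and $OPT=4$.*

The *threshold* of a problem is the infimum of the ratios achieved by deterministic polynomial algorithms. Let $\tau$ be the threshold of the metric TSP. If $P\ne NP$, then $123/122\le\tau<3/2$ [14, 15].

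The patching algorithm pays separately for an assignment and for a tour, and it never carries two objects at once. One would expect to improve it by letting the loaded trips do some of the touring, or by using the capacity. We show that with optional vertices neither idea improves the worst case.

* If $P\ne NP$, the list swapping problem with fixed capacity $k\ge1$ has threshold exactly $k+\tau$ (Theorem 4.2). Thus any improvement of patching by a constant would improve the TSP by essentially the same constant. On planar networks the threshold is exactly $k+1$ (Corollary 4.3).

Our other two results concern prescribed final states.

* For every fixed $k\ge2$, the ratio $k-\varepsilon$ is NP-hard to achieve, with or without drops. The number of types needed depends only on $k$ and $\varepsilon$ (Theorem 5.1).
* Without drops, a ratio $m^{\kappa}$ is NP-hard to achieve for every large fixed $m$, where $\kappa>0$ is an absolute constant and the capacity is at most $m$ (Theorem 5.2).

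A related problem is the $k$-delivery TSP, which has a single object type. It has constant ratios independent of $k$ [2, 6, 7], most recently $3.25$ [13]. Serving the types one after another therefore gives the ratio $O(m)$ for prescribed final states. Theorem 5.2 shows that without drops a polynomial dependence on $m$ is unavoidable. Lists have been studied in token swapping [5], which has a different objective and no vehicle.

Another related problem is dial-a-ride, in which every object has its own type [8]. The closest earlier lower bounds are for this problem. With drops, Gørtz [11] proved hardness $\Omega(\min\{\log^{1/4-\varepsilon}|V|,\,k^{1-\varepsilon}\})$, assuming that NP has no randomized algorithms of quasi-polynomial expected time. Her work builds on that of Andrews [1] for buy-at-bulk network design. Without drops, Zhao and Xiao [20] proved hardness $k^{1/(\log\log k)^{O(1)}}$ under the Exponential Time Hypothesis, for capacity growing with the instance. Both results use an unbounded number of types.

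## 2. THE PATCHING ALGORITHM

We first adapt the algorithm of [3]. Call $v$ *obligatory* if $a_v\notin B_v$.

**Algorithm 2.1.**

2.1.1. Solve an assignment problem to find a permutation $p$ of $V$ that minimizes $\sum_v c_{v,p(v)}$ subject to $a_v\in B_{p(v)}$ for all $v$.

2.1.2. Discard the cycles of $p$ that have no obligatory vertex. Choose an obligatory representative from each remaining cycle.

2.1.3. Compute an $\alpha$-approximate tour of the depot and the representatives.

2.1.4. Follow this tour. At each representative, go once around its cycle, carrying the object of each vertex $v$ to $p(v)$.

**Theorem 2.2.** *Algorithm 2.1 produces a route without drops whose length is at most $(k+\alpha)OPT$.*

*Proof.* The vertices of discarded cycles accept their initial objects, so the route is feasible. Every route visits the depot and the obligatory vertices. Hence the tour has length at most $\alpha\,OPT$.

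It remains to bound the assignment. Take an optimal route, and let $b_v$ be the type it leaves at $v$. Along each move, send one unit of commodity $j$ for each $j$-object on board, and one unit of commodity $0$ for each vacant place. For $j\ge1$, the net outflow of commodity $j$ from $v$ is $[a_v=j]-[b_v=j]$. The sum of all commodities is a circulation, so the same formula holds for $j=0$.

Decompose each commodity into paths and cycles. The paths, with the vertices having $a_v=b_v$ as fixed points, define a feasible permutation. Its cost is at most the cost of the flow, which is $k\cdot OPT$. ■

**Remark 2.3.** *The surplus variant of [3] is obtained by giving unrestricted lists to the vertices without a demand. If leftover objects may be piled up, add empty duplicates of the vertices, also with unrestricted lists. In either case Theorem 2.2 reduces the bound $3.5$ to $2.5$.*

## 3. LABELINGS AND COLORED PATHS

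Our reductions start from the PCP theorem [4] and the parallel repetition theorem [19], applied to the regular formulas of Feige [10]. We use the following standard form.

**Theorem 3.1** ([4, 10, 19]). *For every fixed $0<\delta\le1/2$, a formula $\varphi$ can be transformed in polynomial time into a biregular bipartite graph with sides $A,W$, with a map $\Sigma_0\to\Gamma_0$ on each edge. The degrees and the alphabet sizes are $\delta^{-O(1)}$, and the degree in $W$ is a power of $5$ that is at least $1/\delta$. A labeling $A\to\Sigma_0$, $W\to\Gamma_0$ satisfies an edge if its map sends the first label to the second. If $\varphi$ is satisfiable, some labeling satisfies every edge. Otherwise, no labeling satisfies more than a fraction $\delta$ of the edges.*

A *$k$-system* consists of disjoint sets $X_1,\dots,X_k$ of *variables*, alphabets $\Sigma,\Gamma$, and a family $\mathcal T$ of *tests*. For each $i$, a test $e$ has a variable $e_i\in X_i$ and a map $\pi_{e,i}:\Sigma\to\Gamma$. Every variable occurs in the same number $D$ of tests. Given a labeling $f$ of the variables by $\Sigma$, the *$i$-th answer* to $e$ is $\pi_{e,i}(f(e_i))$.

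Property (iii) below, and the product that provides it, follow Khot's smoothing technique [16].

**Lemma 3.2.** *Fix positive integers $k,J$ and $0<\delta\le1/(2k)$. A formula $\varphi$ can be transformed in polynomial time into a $k$-system with $D,|\Sigma|,|\Gamma|\le\delta^{-O(J)}$ and the following properties.*

*(i) If $\varphi$ is satisfiable, some labeling gives $k$ equal answers to every test.*

*(ii) Otherwise, for every labeling and all $i\ne j$, the $i$-th and $j$-th answers agree on at most a fraction $\delta$ of the tests.*

*(iii) For $u\in X_i$ and distinct $\sigma,\sigma'\in\Sigma$, we have $\pi_{e,i}(\sigma)=\pi_{e,i}(\sigma')$ for at most a fraction $1/J$ of the tests $e$ containing $u$.*

*Proof.* Apply Theorem 3.1. Index the edges at each $w\in W$ by the elements of a finite field $F$, and fix distinct $\theta_1,\dots,\theta_k\in F$. Let each $X_i$ be a copy of $A^J$, and put $\Sigma=\Sigma_0^J$ and $\Gamma=\Sigma_0^{J-1}\times\Gamma_0$.

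A test is specified by a position $t\le J$, elements of $A$ for the other $J-1$ positions, a vertex $w\in W$, and $\xi,\zeta\in F$. Its $i$-th variable is obtained by placing in position $t$ the $A$-end of edge $\xi+\zeta\theta_i$ at $w$. The map $\pi_{e,i}$ applies the map of that edge in position $t$ and retains the other coordinates.

Every variable occurs in the same number of tests, and $t$ is uniformly distributed among them. The size bounds and (i) are immediate. Two labels that differ in some position can have the same image only if $t$ is that position. This gives (iii).

For (ii), fix $t$ and the other positions. The labelings of $X_i$ and $X_j$ then induce labelings $f_i,f_j$ of $A$. Given $w$, the $i$-th and $j$-th edges of a random test are independent and uniform. Label each $w$ by the image of $f_j$ along a random incident edge. Together with $f_i$, this labeling satisfies an expected fraction of edges equal to the probability that the two answers agree. That probability is therefore at most $\delta$. ■

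We next need a digraph in which it is hard to find a path with many colors. Couëtoux, Nakache and Vaxès [9] showed that this problem has no constant ratio unless $P=NP$. We need the additional property that the good path never repeats a color, so we give a proof. It iterates the covering gadget of Lund and Yannakakis [18], in the spirit of the recursive constructions in [9, 12].

In an acyclic digraph with a designated source and sink, a *full path* is a path from the source to the sink. Composition *in series* identifies each sink with the next source. Composition *in parallel* identifies all the sources and identifies all the sinks.

**Lemma 3.3.** *Fix $0<\varepsilon<1$. A formula $\varphi$ can be transformed in polynomial time into an acyclic digraph $H$ whose arcs are colored from a set of $N$ colors, such that every full path has exactly $N$ arcs. If $\varphi$ is satisfiable, some full path contains all $N$ colors. Otherwise, every full path contains at most $\varepsilon N$ colors.*

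*Proof.* Put $q_0=0$ and $q_{h+1}=((1+q_h)/2)^2$. This sequence increases to $1$. Choose $h^*$ with $q_{h^*}\ge1-\varepsilon/2$. Apply Lemma 3.2 with $k=2$, $J=1$ and $\delta=\varepsilon/(2h^*4^{h^*})$.

Let $H_0$ be a single arc, so that $N_0=1$. The colors of $H_{h+1}$ are the triples $(e,z,\chi)$, where $e$ is a test, $z:\Gamma\to\{1,2\}$, and $\chi$ is a color of $H_h$. Build $H_{h+1}$ in three steps.

1. For $u\in X_i$ and $\sigma\in\Sigma$, compose in series one copy of $H_h$ for each $(e,z)$ with $e_i=u$ and $z(\pi_{e,i}(\sigma))=i$. Prefix the colors of that copy by $(e,z)$.
2. For each $u$, compose these digraphs in parallel over all $\sigma$.
3. Compose the results in series over all $u$.

Every full path has $|\mathcal T|\,2^{|\Gamma|}N_h=N_{h+1}$ arcs. We take $H=H_{h^*}$, which has polynomial size.

Suppose that $\varphi$ is satisfiable, and choose the parallel branches according to Lemma 3.2(i). Each prefix $(e,z)$ then occurs exactly once. By induction, there is a full path containing all colors.

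Suppose that $\varphi$ is unsatisfiable. We claim that for $0\le r\le2^{h^*-h}$, any $r$ full paths of $H_h$ jointly miss at least a fraction
$$q_h^{\,r}-h\,4^{h^*}\delta$$
of the colors. With $0^0=1$, this is true for $h=0$.

Consider $r\le 2^{h^*-h-1}$ full paths of $H_{h+1}$. They give $r$ labels to each variable, and hence $r$ first answers and $r$ second answers to each test. By Lemma 3.2(ii), for all but a fraction $r^2\delta\le4^{h^*}\delta$ of the tests, no first answer equals a second answer.

Fix such a test $e$, and let $n_\gamma$ be the multiplicity of $\gamma$ among its $2r$ answers. Let $\rho(z)\le2r$ be the number of passages through copies with prefix $(e,z)$. For a uniformly random $z$, each answer value $\gamma$ independently contributes $n_\gamma$ or $0$ to $\rho(z)$, with equal probabilities. By convexity,
$$\mathbb E\,q_h^{\rho(z)}=\prod_\gamma\frac{1+q_h^{n_\gamma}}2\ \ge\ \Big(\frac{1+q_h}2\Big)^{2r}=q_{h+1}^{\,r}.$$
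Applying the induction hypothesis to each prefix and averaging proves the claim. The case $h=h^*$, $r=1$ gives the lemma. ■

## 4. OPTIONAL EXCHANGES

In this section and the next, we describe an instance by a connected weighted *network*. The vertices of $G$ are placed at its nodes, possibly several at one node, and $c$ is the shortest path distance. We regard a route as a closed walk in the network.

Optional vertices can force a route to trace a path of a given acyclic digraph. Let $\mathcal P$ be such a digraph, with source $s$ and sink $t$, and let each of its nodes be assigned a location in the network. We *encode* $\mathcal P$ as follows.

* Each node of $\mathcal P$ is an object type.
* For each arc $(p,p')$, place at the location of $p$ an optional vertex with initial type $p'$ and list $\{p,p'\}$.
* At the location of $s$, place a vertex with initial type $s$ and list $\{t\}$.

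Consider the arcs whose vertices change type during a route. The number of objects of each type is conserved, so these arcs form a unit flow from $s$ to $t$. Since $\mathcal P$ is acyclic, they form a full path. We say that the route *selects* this path. The route must visit the location of every node of the path other than $t$.

Conversely, suppose that $s$ and $t$ have the same location. Then any full path can be selected by carrying, for each of its arcs $(p,p')$, one object from the location of $p$ to that of $p'$, and making one further delivery of length zero. All these objects are available from the start. The deliveries can therefore be made in any order and without drops.

**Lemma 4.1.** *Fix $k\ge1$ and $0<\varepsilon<1$. Suppose that we are given a formula $\varphi$, a metric TSP instance $I$ with at least two cities and positive integer distances, and a positive integer $L$ in unary. In polynomial time we can construct a number $K$ and a list swapping instance of capacity $k$, in which every vertex is optional or has a singleton list, with the following properties.*

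*(i) If $\varphi$ is satisfiable and $I$ has a tour of length at most $L$, then there is a route without drops of length at most $KL$.*

*(ii) From any route, with or without drops, we can extract a tour of $I$ in polynomial time. If this tour has length $T$ and $\varphi$ is unsatisfiable, then the route has length at least $(1-\varepsilon)K(kL+T)$.*

*Proof.* Take the $k$-system of Lemma 3.2 with $J=1$ and $\delta=\varepsilon/(2k^2)$. Take the digraph $H$ of Lemma 3.3 with parameter $\varepsilon/(2k)$. Put $Q=\lceil2/\varepsilon\rceil$ and $K=|\mathcal T|N$.

Let $d$ be the metric of $I$, and fix a city $o$. The *timetable* is the acyclic digraph with nodes $(x,t)$, where $x$ is a city and $t\in\{0,\dots,L\}$. It has an arc from $(x,t)$ to $(y,t')$ whenever $t'-t\ge\max\{1,d(x,y)\}$. Its source is $(o,0)$ and its sink is $(o,L)$.

*The network.* For each test $e$ and each color $\chi$ of $H$, take a copy of the complete graph of $I$, called *district* $(e,\chi)$. Identify the copies of $o$ in all $K$ districts, and put an empty depot with list $\{0\}$ there. At every city of every district, place two vertices that must exchange their objects. These use types that occur nowhere else. Every route must therefore visit all cities of all districts.

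For each $\gamma\in\Gamma$, each arc $b$ of $H$ of color $\chi$, and each timetable arc $f$ from $(x,t)$ to $(y,t')$, add to district $(e,\chi)$ a new path from $x$ to $y$. It has length $t'-t$ and consists of $Q$ equal edges. We call it *lane* $(e,\gamma,b,f)$. Lanes do not shorten the distances between cities.

*The encoded digraphs.* Let $H(e,\gamma)$ be obtained from $H$ by replacing each arc $b$ by a copy of the timetable, and then dividing each arc $f$ of that copy into $Q$ arcs. Locate the nodes of the divided arc at the successive nodes of lane $(e,\gamma,b,f)$. In particular, all nodes of $H$ are located at $o$.

For $i=1,\dots,k$, build $\mathcal P_i$ in three steps.

1. For $u\in X_i$ and $\sigma\in\Sigma$, compose in series copies of $H(e,\pi_{e,i}(\sigma))$ for the tests $e$ containing $u$.
2. For each $u$, compose these in parallel over all $\sigma$.
3. Compose the results in series over all $u\in X_i$.

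Encode $\mathcal P_1,\dots,\mathcal P_k$ with disjoint sets of types. The instance has polynomial size.

A full path of $\mathcal P_i$ chooses a labeling of $X_i$ and, for each test $e$, a full path of $H$. For each of the $N$ arcs of that path, it chooses a closed walk of length $L$ in the district of the arc's color. Thus, for each $e$, it runs through distinct lanes of total length $NL$. All of them are indexed by the $i$-th answer to $e$.

*Proof of (i).* Use a labeling with equal answers to every test. In every copy of $H$, use the same path containing all colors. In every copy of the timetable, use the same tour of length at most $L$, with its last arc prolonged to end at time $L$.

The $k$ resulting paths run through the same lanes. In each district, these lanes form one closed walk of length $L$ through all cities. The vehicle follows these $K$ walks. At the beginning of each edge it loads the $k$ objects that must cross the edge, and at the end it delivers them. All remaining deliveries have length zero and are made while the vehicle is otherwise empty.

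*Proof of (ii).* Districts meet only at $o$. Hence the part of a route inside a district is a closed walk through all its cities, and it can be shortcut to a tour of $I$. Extract the shortest of these $K$ tours, and let $T$ be its length.

Suppose that $\varphi$ is unsatisfiable. The paths selected by the route define a labeling of the system. At least a fraction $1-k^2\delta=1-\varepsilon/2$ of the tests receive $k$ distinct answers. Fix such a test $e$.

The lanes of the $k$ selected paths for $e$ are all distinct and have total length $kNL$. The route visits every interior node of each of them. It can therefore omit at most one edge of each, since the nodes between two omitted edges would be unreachable. These lanes contribute at least $(1-\varepsilon/2)kNL$ to its length.

By Lemma 3.3, the same lanes lie in at most $k\cdot\varepsilon N/(2k)=\varepsilon N/2$ districts. Each of the other districts of $e$ contributes at least $T$. Summing over the tests, the route has length at least $(1-\varepsilon/2)^2K(kL+T)$. ■

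The lemma alone gives NP-hardness below $k+1$. To reach $k+\tau$, we let the formula $\varphi$ describe the TSP instance itself.

**Theorem 4.2.** *Fix $k\ge1$. Suppose that list swapping with capacity $k$ has a polynomial algorithm of constant ratio $\beta$. It suffices that the algorithm handle instances in which every vertex is optional or has a singleton list, under any one rule on drops. Then:*

*(i) if $\beta<k+1$, then $P=NP$;*

*(ii) if $\beta\ge k+1$, then for every $\varepsilon'>0$ the metric TSP has a polynomial algorithm of ratio $\beta-k+\varepsilon'$.*

*Consequently, if $P\ne NP$, the threshold of list swapping with capacity $k$ is exactly $k+\tau$.*

*Proof.* For (i), apply Lemma 4.1 with two cities at distance $1$ and with $L=2$. If $\varphi$ is satisfiable, then $OPT\le2K$. Otherwise, $OPT\ge2(1-\varepsilon)(k+1)K$. For small $\varepsilon$, the algorithm distinguishes these cases.

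For (ii), first assume that the distances of $I$ are positive integers bounded by a polynomial in the number of cities. We try all polynomially many possible tour lengths $L$ and return the best tour found. It suffices to analyze the trial in which $L$ is the optimal length.

To *query* a formula $\varphi$, run the swapping algorithm on the instance of Lemma 4.1 for $(\varphi,I,L)$, and record the extracted tour. Let its length be $T$. Say that the query *succeeds* if the route is shorter than $(1-\varepsilon)K(kL+T)$. Success proves that $\varphi$ is satisfiable. If the query fails on a satisfiable formula, then $\beta KL\ge(1-\varepsilon)K(kL+T)$, and so
$$T\le\Big(\frac{\beta}{1-\varepsilon}-k\Big)L. \tag{4.1}$$

Now build a tour one city at a time, starting from $o$. For each possible next city, use the Cook–Levin theorem to write a formula that is satisfiable exactly when the extended sequence can be completed to a tour of length at most $L$. Query these formulas. If a query succeeds, append the corresponding city. If none succeeds, stop.

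The current sequence can always be completed to an optimal tour. Hence, if the process finishes, it has found an optimal tour. If it stops early, some query has failed on a satisfiable formula, and a tour obeying (4.1) has been recorded.

For a general metric with $n$ cities and diameter $\Delta>0$, put $\lambda=\varepsilon\Delta/n$. Replace each distance $d$ between distinct cities by $\max\{1,\lceil d/\lambda\rceil\}$. The result is a metric with polynomially bounded integer distances. After multiplication by $\lambda$, every tour has become longer by at most $\varepsilon\Delta$, and $\Delta$ is at most the optimal length. Taking $\varepsilon$ small proves (ii).

The last assertion follows from (i), (ii) and Theorem 2.2. ■

**Corollary 4.3.** *If $P\ne NP$, list swapping with fixed capacity $k$ on a given planar network has threshold exactly $k+1$.*

*Proof.* With two cities, each district consists of parallel paths and loops. Thus the network in the proof of Theorem 4.2(i) is planar. For the upper bound, use in Step 2.1.3 Klein's $(1+\varepsilon)$-approximation for a shortest tour through a subset of the nodes of a planar graph [17]. ■

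## 5. PRESCRIBED FINAL STATES

We now show that the term $k$ remains when there are no optional vertices.

**Theorem 5.1.** *For every $k\ge2$ and $\varepsilon'>0$ there is an $m$ such that the swapping problem with prescribed final state, capacity $k$ and at most $m$ types is NP-hard to approximate within $k-\varepsilon'$. This holds with or without drops.*

**Theorem 5.2.** *There is a $\kappa>0$ such that, for every sufficiently large fixed $m$, the swapping problem without drops, with prescribed final state, at most $m$ types and capacity at most $m$, is NP-hard to approximate within $m^\kappa$.*

Types can no longer force an object along a chosen path, so the metric must do this. As in [1, 11], we use random copies of a labeling instance to obtain a structure without short cycles. We use randomness only to prove the existence of a gadget of constant size. The reduction itself is deterministic.

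Fix a rational $0<\varepsilon\le1/20$ and $k\ge2$. In this section, $\mathrm{poly}(k)$ denotes a quantity bounded by $k^C$, where $C$ depends only on $\varepsilon$. Take the $k$-system of Lemma 3.2 with $J=\lceil1/\varepsilon\rceil$ and $\delta=\varepsilon/k$. Then $D,|\Sigma|,|\Gamma|$ are $\mathrm{poly}(k)$. Greedily partition the tests into $kD$ *classes* so that tests sharing a variable lie in different classes.

Write $[k]=\{1,\dots,k\}$. For a finite set $Y$, a *pattern* is a map $z:[k]\times\Sigma\to Y$. For a partial map $f:[k]\times Y\to\Sigma$ and a tuple $\pi=(\pi_1,\dots,\pi_k)$ of maps $\Sigma\to\Gamma$, put
$$\nu(z,f,\pi)=\big|\{\pi_i(\sigma):\ i\in[k],\ \sigma\in\Sigma,\ f(i,z(i,\sigma))=\sigma\}\big|.$$
Let $\bar\nu(f,\pi)$ be its average over all patterns.

**Lemma 5.3.** *There is an $R_0=\mathrm{poly}(k)$ with the following property. For all integers $R\ge R_0$ and $g\ge2$, there are a set $Y$ with $|Y|\ge4/\varepsilon$ and families $Z_1,\dots,Z_{kD}$, each of at most $R|Y|$ patterns, such that:*

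*(i) $\sum_{z\in Z_j}\nu(z,f,\pi)\ge R|Y|(\bar\nu(f,\pi)-\varepsilon)$ for all $j,f,\pi$;*

*(ii) the bipartite multigraph that joins each member $z$ of each family to $(i,z(i,\sigma))$, once for every $(i,\sigma)$, has no cycle of length at most $g$.*

*If $R$ and $g$ are $\mathrm{poly}(k)$, then so is $\log|Y|$.*

*Proof.* Draw $R|Y|$ independent uniform patterns for each family. We have $0\le\nu\le k|\Sigma|$. By Hoeffding's inequality, (i) with $\varepsilon/2$ in place of $\varepsilon$ fails for a given $(j,f,\pi)$ with probability at most
$$\exp\big(-R|Y|\varepsilon^2/(2k^2|\Sigma|^2)\big).$$
There are at most $kD(|\Sigma|+1)^{k|Y|}|\Gamma|^{k|\Sigma|}$ such triples. A suitable $R_0=\mathrm{poly}(k)$ makes the total failure probability less than $1/2$, for every $Y$.

A cycle of length $2h$ requires $h$ patterns, two entries of each, and $h$ coincidences between disjoint pairs of entries. The expected number of such cycles is at most
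$$(kDR|Y|)^h(k|\Sigma|)^{2h}|Y|^{-h}.$$
Hence the expected number of cycles of length at most $g$ is at most $U=g(k^3DR|\Sigma|^2)^g$, which does not depend on $Y$.

Some outcome therefore satisfies the strengthened form of (i) and has at most $2U$ short cycles. Delete one pattern from each of them. With $|Y|=\lceil4Uk|\Sigma|/\varepsilon\rceil$, this reduces each sum in (i) by at most $\varepsilon R|Y|/2$. ■

We apply the lemma with the following parameters:
$$\ell=\frac{2k^2}{\varepsilon^2},\qquad R=\Big\lceil\max\Big\{R_0,\frac{\ell}{\varepsilon}\Big\}\Big\rceil,\qquad \eta=\frac\varepsilon k,$$
$$P=\eta RD,\qquad \Lambda=\ell P,\qquad g=\Big\lceil\frac{2\Lambda}\eta\Big\rceil+2.$$
For fixed $k$ and $\varepsilon$, the families have constant size and can be found by exhaustive search.

*The network.* For each test $e$, each pattern $z$ in the family of its class, and each $\gamma\in\Gamma$, create a separate edge of length $1$. Call it the *bridge* $(e,z,\gamma)$, and designate one of its directions as forward.

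A *job* is a pair $x=(u,y)$, where $u$ is a variable and $y\in Y$. It has two new nodes $s_x$ and $t_x$. Suppose that $u\in X_i$. For each $\sigma\in\Sigma$, the *track* $(x,\sigma)$ leads from $s_x$ to $t_x$. It passes forward, in an arbitrary order, over all bridges
$$(e,z,\pi_{e,i}(\sigma))\quad\text{with}\quad e_i=u\ \text{ and }\ z(i,\sigma)=y.$$
Its other edges are new *connectors*. The first connector has length $P$, and the others have length $\eta$. Discard the bridges that lie on no track. Finally, join a depot to every $s_x$ by an edge of length $\Lambda$.

Every edge has length at least $\eta$. Let $n$ be the number of jobs, and put $\Theta=|\mathcal T|R|Y|$. Since $n=k|\mathcal T||Y|/D$,
$$nRD=k\Theta,\qquad nP=\varepsilon\Theta,\qquad n\ell\le\varepsilon k\Theta,\qquad \varepsilon n\Lambda=2k^2\Theta. \tag{5.1}$$

The *incidence graph* joins a job to a bridge once for each track of the job that uses the bridge. Map the job $(u,y)$ with $u\in X_i$ to $(i,y)$, and map the bridge $(e,z,\gamma)$ to $z$. This sends the incidence graph into the graph of Lemma 5.3(ii). The map is injective on the edges at each node, because the tests containing $u$ lie in different classes. Hence the incidence graph has no cycle of length at most $g$. In particular, the tracks of one job are internally disjoint.

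*The objects.* Give names to the variables so that distinct variables linked by a chain of at most $g$ tests have different names. Greedily, $(kD)^{g+1}$ names suffice. The name of job $(u,y)$ is the name of $u$ together with $y$. The number $M$ of job names satisfies $\log M=\mathrm{poly}(k)$. A walk shorter than $\Lambda$ avoids the depot and has fewer than $g/2$ edges. Therefore the end nodes of distinct jobs with the same name are at distance at least $\Lambda$.

Each job name $\omega$ gives two types, $\omega^+$ and $\omega^-$. Call a job *active* if each of its tracks has at least $\ell$ bridges. For an active job $x$ named $\omega$, create the following vertices.

* At $s_x$, place a vertex with $(a,b)=(\omega^+,\omega^-)$.
* At $t_x$, place a vertex with $(a,b)=(\omega^-,\omega^+)$.
* At each interior node of each track of $x$, place two *spare* vertices, one with $a=b=\omega^+$ and one with $a=b=\omega^-$.

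The only other vertex is the depot, with $a=b=0$.

**Lemma 5.4.** *If $\varphi$ is satisfiable, there is a route without drops of length at most $2(1+3\varepsilon)\Theta$.*

*Proof.* Take a labeling $f$ as in Lemma 3.2(i). For every job $(u,y)$, active or not, choose the track with label $f(u)$. For each $(e,z)$, exactly one bridge is used, and it lies on exactly $k$ chosen tracks. The used bridges have total length at most $\Theta$. The used connectors have total length at most $k\Theta\eta+nP=2\varepsilon\Theta$.

The chosen track of an active job shares a bridge with at least $\ell$ other jobs. These are distinct because the incidence graph has no $4$-cycle. Thus, in the union of the chosen tracks, at most $n/\ell$ components contain active jobs. Connect these components to the depot, at a total cost of at most $n\Lambda/\ell=\varepsilon\Theta$.

Traverse each edge of the resulting connected graph once in each direction. On a forward passage, do the following for each active job whose chosen track contains the edge: take the job's original $\omega^+$-object at the tail to the job's vertex requiring $\omega^+$ at the head. On a backward passage, do the same for $\omega^-$. The load never exceeds $k$, each object is loaded at most once, and the prescribed state is reached. ■

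**Lemma 5.5.** *Let $\Pi$ be a walk from $s_x$ to $t_x$ that is shorter than $\Lambda$. Then for some track of $x$, the walk passes forward over all but at most $\ell$ of its bridges.*

*Proof.* By erasing loops, assume that $\Pi$ is a simple path. It avoids the depot and has fewer than $\Lambda/\eta$ edges. Let $G_x$ be the union of the tracks of $x$. Cut $\Pi$ at the nodes of $G_x$. The pieces are edges of $G_x$ and *detours* outside $G_x$.

A detour begins and ends on bridges of $G_x$. It traces a walk in the incidence graph that avoids $x$ and has length at most $g-2$. If its two bridges were different, there would be a cycle of length at most $g$ through $x$. So every detour joins the two ends of one bridge. Replacing each detour by its bridge gives a simple path from $s_x$ to $t_x$ in $G_x$, which is a track. Since $\Lambda=\ell P$, it remains to show that each detour contains the first connector of some track.

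Suppose that a detour does not. With its bridge, it forms a cycle $C$ of at most $g/2$ edges that avoids every node $s_{x'}$. Each graph $G_{x'}-s_{x'}$ is a tree, so the connectors of $C$ belong to at least two jobs. Divide their cyclic sequence into maximal runs belonging to one job. Consecutive runs meet at a bridge. Each run, with the bridges inside it, is a path in one of these trees, and hence begins and ends on different bridges.

The runs thus trace a closed walk of length at most $g$ in the incidence graph that never immediately reverses an edge. This is impossible. ■

A route *conveys $x$ forward* if it traverses, in the right direction, every edge of some walk from $s_x$ to $t_x$ shorter than $\Lambda$. Conveying $x$ *backward* is defined in the same way, from $t_x$ to $s_x$.

**Lemma 5.6.** *Let $\varphi$ be unsatisfiable. Suppose that in each direction a route conveys all but at most $\theta n$ of the active jobs. Then its length is at least $2(1-\theta-3\varepsilon)k\Theta$.*

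*Proof.* Label each active job that is conveyed forward by a track given by Lemma 5.5. Label each inactive job by a track with fewer than $\ell$ bridges. Leave the other jobs unlabeled. Let $p_u(\sigma)$ be the fraction of $y\in Y$ for which $(u,y)$ has label $\sigma$.

For a test $e$, let $f_e(i,y)$ be the label of $(e_i,y)$, and put $\pi_e=(\pi_{e,1},\dots,\pi_{e,k})$. Exactly $\nu(z,f_e,\pi_e)$ of the bridges $(e,z,\cdot)$ lie on the labeled tracks. For a uniform pattern $z$, the events $f_e(i,z(i,\sigma))=\sigma$ are independent and have probabilities $p_{e_i}(\sigma)$. Inclusion–exclusion gives
$$\bar\nu(f_e,\pi_e)\ \ge\ \sum_{i,\sigma}p_{e_i}(\sigma)-\sum p_{e_i}(\sigma)\,p_{e_j}(\sigma'),$$
where the second sum is over unordered pairs $(i,\sigma)\ne(j,\sigma')$ with $\pi_{e,i}(\sigma)=\pi_{e,j}(\sigma')$.

Average this over the tests. The first sum averages at least $(1-\theta)k$. To bound the terms with $i\ne j$, extend each $p_u$ to a probability distribution and label the variables independently at random. By Lemma 3.2(ii), these terms average at most $\binom k2\delta\le\varepsilon k/2$. By Lemma 3.2(iii), the terms with $i=j$ average at most $k/(2J)\le\varepsilon k/2$.

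Lemma 5.3(i) now shows that the labeled tracks contain at least $(1-\theta-2\varepsilon)k\Theta$ distinct bridges. The route passes forward over all but at most $n\ell\le\varepsilon k\Theta$ of them. The same count applies to backward passages. ■

*Proof of Theorem 5.1.* Let $\varphi$ be unsatisfiable, and consider a route shorter than $2k\Theta$, possibly with drops. For an active job $x$, follow the object that starts at $s_x$ to its final vertex. If that vertex is a spare, follow the object that started there, and continue in this way. The resulting *chain* ends at $t_{x'}$ for some job $x'$ with the same name as $x$.

If the objects of the chain travel less than $\Lambda$ in total, then $x'=x$, and the route conveys $x$ forward. Different chains consist of different objects. By (5.1), all objects together travel less than $2k^2\Theta=\varepsilon n\Lambda$. Hence at most $\varepsilon n$ active jobs are not conveyed forward. The same holds backward.

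By Lemma 5.6, $OPT\ge2(1-4\varepsilon)k\Theta$. Comparing with Lemma 5.4 gives a gap of $k(1-4\varepsilon)/(1+3\varepsilon)$. This exceeds $k-\varepsilon'$ for small $\varepsilon$. The number of types is at most $2M$, which depends only on $k$ and $\varepsilon$. ■

The bound $2M$ is exponential in $\mathrm{poly}(k)$. Without drops, we can reduce it to $\mathrm{poly}(k)$ by replacing each object with a packet of objects whose types spell a Reed–Solomon codeword.

*Proof of Theorem 5.2.* Take $\varepsilon=1/20$, $r=\lceil\log_2M\rceil$ and $w=\lceil8kRD/(\varepsilon\eta)\rceil$. Let $q$ be the least prime with
$$q\ge r\,\big(2k|\Sigma|(w+1)\big)^2. \tag{5.2}$$
Then $q=\mathrm{poly}(k)$. Assign to the names $\omega$ distinct polynomials $h_\omega$ of degree less than $r$ over $\mathbb F_q$.

Replace each vertex $v$ other than the depot by $q$ vertices $(v,\xi)$, $\xi\in\mathbb F_q$, at the same node. At $(v,\xi)$, replace the initial or final type $\omega^\pm$ by $(\pm,\xi,h_\omega(\xi))$. Give the vehicle capacity $kq$. There are now at most $2q^2$ types. Lemma 5.4 remains valid, with packets moved in place of objects.

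Let $\varphi$ be unsatisfiable, and consider a route without drops that is shorter than $2k\Theta$. Call an object *stray* if it is moved from $(v,\xi)$ to $(v',\xi)$, where $a_v\ne b_{v'}$ in the original instance. Distinct polynomials $h_\omega$ agree at fewer than $r$ points. So each ordered pair $(v,v')$ accounts for at most $r$ strays.

Cut the route into at most $2k\Theta/(\eta w)+1$ segments, each of at most $w$ network edges. A bridge lies on at most $k|\Sigma|$ tracks, so a node holds at most $2k|\Sigma|$ original vertices. By (5.2), at most $q$ strays are both loaded and delivered within any one segment. Since there are no drops, every other stray is on board at the end of some segment. The number of strays is therefore at most
$$(q+kq)\Big(\frac{2nRD}{\eta w}+1\Big)\le\frac{\varepsilon qn}2+2kq\le\varepsilon qn,$$
where we used (5.1) and $n\ge k|Y|\ge4k/\varepsilon$.

Each active job now starts $q$ forward chains. As before, we follow each chain until it reaches a vertex that is not a copy of a spare. At most $\varepsilon qn$ chains contain a stray. All objects together travel less than $2k^2q\Theta=\varepsilon qn\Lambda$, so at most $\varepsilon qn$ chains have length $\Lambda$ or more.

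Hence all but at most $2\varepsilon n$ active jobs $x$ have a chain that has no stray and is shorter than $\Lambda$. Such a chain ends at a job with the same name, and therefore at $t_x$. The same holds backward. Lemma 5.6 does not use the capacity or the types, and it gives $OPT\ge2(1-5\varepsilon)k\Theta$.

The gap is at least $15k/23>k/2$. Both the number of types and the capacity are at most $2q^2\le k^{C}$, for an absolute constant $C$. Given a large $m$, take $k=\lfloor m^{1/C}\rfloor$. The theorem follows with $\kappa=1/(2C)$. ■

## 6. FINAL REMARKS

For a prescribed final state and fixed $k\ge2$, Theorems 2.2 and 5.1 place the threshold between $k$ and $k+\tau$, assuming $P\ne NP$. We have not determined its exact value. For $k=1$, our lower bound needs optional vertices. It does not show that patching is optimal for the original problem of [3] or for its surplus variant.

The obstacle is visible in Section 4. Optional vertices can force a long sequence of exchanges that returns many times to the same few districts. With a prescribed final state, the objects of one type can be reassigned so that such returns are cut short.

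Theorem 4.2 uses a number of types that grows with the instance. We do not know whether a bounded number suffices to approach $k+\tau$. Finally, we made no attempt to optimize $\kappa$ in Theorem 5.2. The best ratio achievable without drops lies between $m^\kappa$ and $O(m)$, and its exponent remains to be found.
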